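# Exact Limits of Link Failure Isolation in Directed Networks of LTI Systems with Unknown Smooth Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sensor sets allow any algorithm to isolate link failures in a weighted, directed network of identical LTI systems, when the state is unknown and every node receives an unknown smooth input. For a single failure, the head of every link must be close enough to a sensor, and at most one unmeasured link may enter each node. These conditions are necessary even if entire noise-free trajectories are available. Under a nondegeneracy assumption on the agents they are also sufficient, and one jump in an output derivative, together with the sensor readings at that instant, identifies the link. In particular, every algorithm needs at least $(1-1/\delta)N$ sensors in a network with $N$ nodes and minimum out-degree $\delta\ge1$. The characterization extends to any number of simultaneous failures. For single failures it gives a 2-approximation for minimum-cost sensor placement, and a smaller factor is as hard to achieve as it is for vertex cover. With unit costs and enough derivatives, the factor drops to $5/4+\eta$ for any $\eta>0$. We also show that a published logarithmic guarantee for greedy placement fails on networks where the orders of the jumps resolve only some of the links.

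## I. Introduction

When a link of a dynamic network fails, the derivatives of the downstream outputs jump. Rahimian and Preciado [1], [2] showed that the order of the first jump measures the distance from the head of the link to the sensor. On this relation they built a method for Fault Detection and Isolation (FDI) that needs to know neither the state nor the smooth exogenous inputs. They also proposed greedy sensor placement routines, with a stated approximation factor of $\log|\mathcal E|+1$.

The method of [1] uses only the orders of the jumps, so it cannot separate two links with a common head. This leaves open what can be gained from the amplitudes, from later jumps, or from the rest of the trajectory.

Subsequent necessary and sufficient conditions for networks concern a different setting. Battistelli and Tesi [3] and Fattore and Valcher [4] study the discernibility of topology changes in autonomous networks. The closest work is that of Zhang et al. [5], who compare responses from a common initial state with zero or known inputs. They find that, for generic weights, all single-link failures are isolable as soon as they are all detectable, and they place sensors by greedy hitting-set algorithms. The idea that an unknown input can make two events indistinguishable is familiar from attack identification [6] and from perturbed switched systems [7]. In the setting of [1], however, the unknown input is smooth and the failure is abrupt, so the input can conceal only some failures.

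The objective of this paper is to find the limits of isolation in that setting, over all algorithms. Theorem 1 characterizes the isolating sensor sets for all nonzero weights, with sufficiency subject to a nondegeneracy assumption on the agents. In contrast to [5], isolation is far more expensive than detection: it needs at least half of the nodes once all out-degrees are at least two. At the same time, sensor placement becomes easier, and the logarithmic factor can be replaced by 2.

Section II sets up the model. Section III gives the characterization and the lower bounds, and Section IV treats sensor placement. Section V contains examples, including a counterexample to the submodularity claim behind the isolation guarantee of [1]. Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,N\}$ without self-loops, parallel links or isolated nodes. A link $(j,i)$ has *tail* $j$, *head* $i$ and a real weight $g_{ij}\ne0$. A node is called a head if some link enters it. We write $\operatorname{dist}(i,p)$ for the length of a shortest path from $i$ to $p$, and $\mathbf e_i$ for the $i$-th standard basis vector of $\mathbb R^N$.

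### A. Network Dynamic Model

On an interval $[t_0,t_1]$, node $i$ has state $\mathbf x_i\in\mathbb R^n$ and obeys
$$\dot{\mathbf x}_i=A\mathbf x_i+B\mathbf u_i,\qquad \mathbf y_i=C\mathbf x_i,\qquad \mathbf u_i=\sum_{(j,i)\in\mathcal E}g_{ij}\Gamma(\mathbf y_j-\theta\mathbf y_i)+\mathbf w_i .$$
The case $\theta=0$, *direct coupling*, is the model of [1]. The case $\theta=1$, *diffusive coupling*, covers consensus networks. Results hold for both unless one is specified.

For $\epsilon=(j,i)$, put $\lambda_\epsilon=g_{ij}(\mathbf e_j-\theta\mathbf e_i)^T$. For a set $\mathcal F$ of links, put
$$\lambda_{\mathcal F}=\sum_{\epsilon\in\mathcal F}\lambda_\epsilon,\qquad M_{\mathcal F}=\sum_{\epsilon=(j,i)\in\mathcal E\setminus\mathcal F}\mathbf e_i\lambda_\epsilon,\qquad M=M_\varnothing .$$
If the links of $\mathcal F$ fail at time $t_f\in(t_0,t_1)$, the stacked vectors satisfy
$$\dot{\mathbf x}=(I\otimes A)\mathbf x+(I\otimes B)\mathbf u,\qquad \mathbf u=(M(t)\otimes\Gamma C)\mathbf x+\mathbf w, \tag{1}$$
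where $M(t)=M$ for $t<t_f$ and $M(t)=M_{\mathcal F}$ for $t\ge t_f$.

Let $r$ be the least relative degree of an agent, that is, the least integer with $CA^{r-1}B\neq0$. Fix an integer $z\ge r$, and let $\mathcal W$ be the space of inputs $\mathbf w$ of class $C^{z-r}$. Faultless outputs are then $C^z$, so a jump of order at most $z$ signals a failure. Set
$$K=CA^{r-1}B\Gamma,\qquad L=\lfloor z/r\rfloor-1 .$$

**Assumption 1.** $K^{L+1}C\neq0$.

This says that the jumps predicted in [1] do not vanish identically within $L$ hops. It holds for all single-input single-output agents with $\Gamma\ne0$. The lower bounds of Section III do not use it.

### B. Isolation and Sensor Location Problems

A *scenario* is a tuple $(\mathcal F,t_f,\xi,\mathbf w)$ with $\xi=\mathbf x(t_f)$ and $\mathbf w\in\mathcal W$. Given a sensor set $\mathcal S\subseteq\mathcal V$, its *record* consists of the functions $\mathbf y_p$, $p\in\mathcal S$, on all of $[t_0,t_1]$.

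A *diagnoser* is a map from records to sets of links. It may use all the model data and unlimited computation. We ask only that, for each failure set under consideration and each $t_f$, its answer be Lebesgue measurable in $(\xi,\mathbf w)$ whenever $\mathbf w$ ranges over a finite-dimensional subspace.

**Definition 1 (Isolating Sets).** A diagnoser is *correct on* $\mathcal F$ if, when $\mathcal F$ fails, it returns $\mathcal F$ for every $t_f$, every $\mathbf w$ and almost every $\xi$. The set $\mathcal S$ is *$\kappa$-isolating* if some diagnoser is correct on all $\mathcal F$ with $0\le|\mathcal F|\le\kappa$.

Some states must be excluded, since a link that carries no signal fails unnoticed. The excluded null set may depend on the input. Because $\xi$ is an invertible affine function of $\mathbf x(t_0)$, one may equally say "almost every initial state."

**Problem 1 (Placement).** Given rational costs $c_v\ge0$, find a 1-isolating set of minimum cost.

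## III. Limits of Failure Detection and Isolation

### A. Impact of Failures on Output Derivatives

Let $\Delta_{p,k}$ be the jump of the $k$-th derivative of $\mathbf y_p$ at $t_f$. We need the following form of [1, Theorem 1].

**Lemma 1 (First Jump).** *Let $\dot{\mathbf x}=(I\otimes A+M'\otimes B\Gamma C)\mathbf x+(I\otimes B)\mathbf v$ for a square matrix $M'$, and measure distances in the digraph of its nonzero off-diagonal entries. Suppose that $\mathbf v$ is $C^{z-r}$ up to $t_f$ from each side, and that $\mathbf v_q$ is $C^{z-r}$ across $t_f$ for all $q$ outside a set $\mathcal H$. Let $\phi_i$ be the jump of $\mathbf v_i$, and let $d=\min_{i\in\mathcal H}\operatorname{dist}(i,p)$. Then, for $k\le z$,*
$$\Delta_{p,k}=\begin{cases}0,&k<r(d+1),\\[2pt] \sum_{i\in\mathcal H}[M'^{\,d}]_{pi}K^dCA^{r-1}B\phi_i,&k=r(d+1).\end{cases}$$

As in [1], a failure can be treated as an additional input to the faultless network. Let $\mathcal F_i$ be the set of failed links entering $i$, and let $d$ be the least distance from the head of a failed link to $p$. If $d\le L$, then $\mathbf y_p$ has no jump of order below $r(d+1)$, and
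$$\Delta_{p,r(d+1)}=-\sum_i[M^d]_{pi}\,(\lambda_{\mathcal F_i}\otimes K^{d+1})\,\mathbf y(t_f). \tag{2}$$

### B. Characterization of Isolating Sets

**Definition 2 (Measured and Hidden Links).** A link $\epsilon$ is *measured* if $\lambda_\epsilon$ vanishes outside $\mathcal S$, and *hidden* otherwise.

Under direct coupling, a link is measured when its tail is a sensor. Under diffusive coupling, both of its ends must be sensors.

**Theorem 1 (Isolating Sets).** *Let $\kappa\ge1$. Every $\kappa$-isolating set $\mathcal S$ satisfies the following conditions.*

- **(C1)** *After the deletion of any set of at most $\kappa-1$ links, each head of $\mathcal G$ still has a path of length at most $L$ to $\mathcal S$. Length zero is allowed.*
- **(C2)** *If $\kappa=1$, at most one hidden link enters each node. If $\kappa\ge2$, each hidden link is the only link entering its head.*

*Under Assumption 1, every set satisfying (C1) and (C2) is $\kappa$-isolating. For $\kappa=1$, Routine 1 is then a correct diagnoser.*

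> **Routine 1: Isolate a Single Failure**
> 1. If no sensor output has a jump of order at most $z$, return $\varnothing$.
> 2. Choose a sensor $p$ with a jump of the least order. Write this order as $r(d+1)$, and let $t_f$ be the time of the jump.
> 3. From $p$, follow hidden links backwards for $d$ steps, arriving at a node $i$.
> 4. If a measured link $\epsilon$ entering $i$ satisfies $\Delta_{p,r(d+1)}=-[M^d]_{pi}(\lambda_\epsilon\otimes K^{d+1})\mathbf y(t_f)$, return it. Otherwise return the hidden link entering $i$.

**Remark 1.** The test in step 4 involves only sensor outputs. Thus, under Assumption 1, whenever any algorithm can isolate all single failures, Routine 1 does so at the instant of failure. The weights need not be generic or positive.

**Remark 2.** Condition (C2) remains necessary if the inputs are known to be real-analytic. No additional smoothness removes it.

### C. Lower Bounds for Every Algorithm

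When (C2) is violated for $\kappa=1$, the resulting errors need not be rare.

**Theorem 2 (No Better than Guessing).** *Assume direct coupling and unit weights, and let $h\ge1$ hidden links enter the same node. Fix a diagnoser, a time $t_f$ and $\eta>0$. Then for one of these links and some fixed real-analytic input, the diagnoser identifies the failure with probability at most $1/h+\eta$ when $\xi$ is standard Gaussian.*

**Corollary 1 (Number of Sensors).** *A diagnoser is correct on at most $N+\sum_{p\in\mathcal S}\operatorname{outdeg}(p)$ single-link failures. If all out-degrees are at least $\delta\ge1$, every 1-isolating set satisfies*
$$|\mathcal S|\ge(1-1/\delta)N .$$
*Under diffusive coupling, a 1-isolating set contains every node of in-degree at least two.*

## IV. Efficient Sensor Placement

Assumption 1 is in force throughout this section. All guarantees compare with the best sensor set for any diagnoser.

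### A. Single Failures: General Costs

Call two distinct nodes a *conflict* if they have a common out-neighbor. Let $\mathcal S_0$ be empty under direct coupling. Under diffusive coupling, let it be the set of nodes of in-degree at least two. For $\kappa=1$, condition (C2) says that $\mathcal S$ contains $\mathcal S_0$ and meets every conflict.

On its own, (C1) is a set covering constraint, which is the source of the logarithm in [1]. Once (C2) holds, however, the remaining covering problem lives on a digraph of in-degree at most one, where it can be solved exactly. We therefore enforce (C2) first, using the vertex cover method of Bar-Yehuda and Even [8].

> **Routine 2: Place the Sensors**
> 1. Set $c'_v=0$ on $\mathcal S_0$ and $c'_v=c_v$ elsewhere.
> 2. For each conflict $\{j,j'\}$ in turn, subtract $\mu_{jj'}=\min(c'_j,c'_{j'})$ from both $c'_j$ and $c'_{j'}$.
> 3. Let $\mathcal S_1=\{v:c'_v=0\}$.
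> 4. Return a set $\mathcal S\supseteq\mathcal S_1$ that satisfies (C1) for $\kappa=1$ and has minimum $c'$-cost.

**Theorem 3 (Factor Two).** *For every $L$, Routine 2 can be implemented in polynomial time and returns a 1-isolating set of at most twice the optimal cost. It is exact when all in-degrees are at most one. Conversely, for any $L$, a polynomial-time $\rho$-approximation for Problem 1 gives one for minimum vertex cover. This holds already for single integrators with unit weights.*

**Remark 3.** Approximating vertex cover within a fixed factor below 2 is NP-hard under the Unique Games Conjecture [9], and unconditionally according to the recent preprint [10]. In this sense the factor 2 is optimal.

**Remark 4.** The look-up table of [1] can separate all links only if all in-degrees are at most one. In that case at most one node lies at each finite distance upstream of a sensor, so the table detects and separates all links exactly when (C1) holds. Hence Routine 2 solves optimally every instance on which complete detection and isolation in the sense of [1] is possible.

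### B. Single Failures: Unit Costs

The placement problem of [1] has unit costs and allows as many derivatives as the distances require. There a better factor is available.

**Theorem 4 (Minimum Number of Sensors).** *Let all costs be one and let $L\ge N-1$. For every fixed $\eta>0$, Problem 1 has a polynomial-time $(5/4+\eta)$-approximation. It is NP-hard to approximate within some constant factor greater than one.*

### C. Simultaneous Failures

For $\kappa\ge2$, call a node *free* if all of the following hold:

- each of its out-neighbors has in-degree one;
- it has in-degree zero or out-degree at least $\kappa$;
- under diffusive coupling, it has in-degree at most one.

**Corollary 2 (Explicit Optimum).** *Let $\kappa\ge2$ and $L\ge N-1$. A set is $\kappa$-isolating if and only if it contains every node that is not free.*

## V. Examples and Discussions

The examples use direct coupling and Assumption 1.

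**Example 1 (Star Networks).** Let $N-1$ leaves point to a hub. As noted in [1], the orders of the jumps cannot separate these links. By Theorem 1, isolation is nevertheless possible. It requires exactly the hub and all but one of the leaves.

**Example 2 (Tightness of Corollary 1).** Let $\delta\ge2$ divide $N$, with $N\ge2\delta$, and let $L\ge1$. Link each node $j$ to $j+1,\dots,j+\delta$ modulo $N$. The multiples of $\delta$ have disjoint out-neighborhoods, and each points to a node that is not a multiple of $\delta$. The other $(1-1/\delta)N$ nodes therefore form a 1-isolating set. By comparison, if the weights are positive and $L\ge N-1$, then (2) shows that one sensor detects every single failure.

**Example 3 (Failure of the Greedy Guarantee).** In [1], a link is resolved if the vector of distances from its head to the sensors differs from that of every other link. The function $f_I(\mathcal S)$ counts the unresolved links. Claim 2 of [1] asserts that $-f_I$ is submodular. Section IV-C of [1] deduces that greedy selection reaches $f_I(\mathcal S)=f_I(\mathcal V)$ within a factor $\log|\mathcal E|+1$ of the optimum.

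Take $L\ge N-1$, and take nodes $\sigma,\sigma',p,q$ and $a_l,b_l,c_l,s_l$ for $1\le l\le m$. The links are
$$\sigma\to a_l,b_l,c_l;\qquad \sigma'\to b_l,c_l;\qquad a_l,b_l,c_l\to s_l;$$
$$a_l,c_l\to p;\qquad a_l,b_l\to q;\qquad p,q\to s_m\to s_{m-1}\to\dots\to s_1 .$$
Thus $N=4m+4$ and $|\mathcal E|=13m+1$. Only the links $(\sigma,a_l)$ can be resolved, since all other heads have in-degree at least two.

The detection stage of [1] selects $s_1$, the only node reachable from every head. The only sensors that separate $a_l$ from $b_l$ are $a_l,b_l,p$. The only ones that separate $a_l$ from $c_l$ are $a_l,c_l,q$. So, while the current set lies in $\{s_1,a_1,\dots,a_m\}$, a new $a_l$ resolves one more link and any other node resolves none. Greedy selection therefore uses $m+1$ sensors, however ties are broken.

The three sensors $s_1,p,q$ resolve all $m$ links, because only $a_l$ has the distance vector $(l,1,1)$. The approximation ratio is thus at least $N/12$. Moreover, adding $p$ resolves no link given $\{s_1\}$, but it resolves $m$ links given $\{s_1,q\}$. Hence $-f_I$ is not submodular. The detection guarantee of [1] is unaffected.

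## VI. Conclusions

With unknown smooth inputs at all nodes, no algorithm can tell apart two hidden links that enter the same node. For nondegenerate agents, this and the distance to the sensors are the only obstacles to isolating a single failure. Complete isolation therefore needs most of the nodes of a network with large out-degrees, while the cheapest sensor set can be approximated within a factor of 2.

Two questions remain open. The best factor for unit costs is not determined here. Neither is the intermediate case in which only some nodes receive unknown inputs.

## Appendix: Proofs for the Main Results

### A. Lemma 1: First Jump

On each side of $t_f$, and for $k\le z$,
$$\mathbf y_p^{(k)}=CA^k\mathbf x_p+\sum_{l=0}^{k-r}CA^{k-1-l}B\,\mathbf u_p^{(l)},\qquad \mathbf u_p=\sum_qM'_{pq}\Gamma\mathbf y_q+\mathbf v_p .$$
The state is continuous. Writing $\phi_{p,l}$ for the jump of $\mathbf v_p^{(l)}$, we obtain
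$$\Delta_{p,k}=\sum_{l=0}^{k-r}CA^{k-1-l}B\Big(\sum_qM'_{pq}\Gamma\Delta_{q,l}+\phi_{p,l}\Big). \tag{3}$$
For $d=0$ the lemma follows at once, since $\Delta_{q,0}=0$.

For $d\ge1$ we use induction on $k$. Here $\phi_{p,l}=0$, and every $q$ with $M'_{pq}\ne0$ is at distance at least $d-1$ from $\mathcal H$. Hence $\Delta_{q,l}=0$ for $l<rd$, and (3) vanishes for $k<r(d+1)$.

For $k=r(d+1)$, (3) reduces to $K\sum_qM'_{pq}\Delta_{q,rd}$. For each $q$ with $M'_{pq}\neq0$,
$$\Delta_{q,rd}=\sum_{i\in\mathcal H}[M'^{\,d-1}]_{qi}K^{d-1}CA^{r-1}B\phi_i .$$
This is the induction hypothesis if $q$ is at distance $d-1$ from $\mathcal H$, and both sides are zero otherwise. Summing over $q$ completes the proof. ∎

### B. Theorem 1: Sufficiency

Distinct sets $\mathcal X,\mathcal X'$ of links entering one node have $\lambda_{\mathcal X}\neq\lambda_{\mathcal X'}$, since their sets of tails differ. By Assumption 1, every $\xi$ outside a finite union of proper subspaces therefore satisfies
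$$\big((\lambda_{\mathcal X}-\lambda_{\mathcal X'})\otimes K^{d+1}C\big)\xi\neq0 \tag{4}$$
for all such pairs, including those in which one set is empty, and all $0\le d\le L$. Fix such a $\xi$. Jumps of order at most $z$ can occur only at $t_f$, and only if some link fails.

*The case $\kappa=1$.* Let the failed link $\epsilon$ have head $i$, and let $d$ be the distance from $i$ to $\mathcal S$. By (C1), $d\le L$. By Lemma 1, no sensor has a jump of order below $r(d+1)$, and only sensors at distance $d$ from $i$ can have one of order $r(d+1)$.

Let $p$ be a sensor at distance $d$ from $i$. On a shortest path from $i$ to $p$, every node except $p$ lies outside $\mathcal S$, so every link is hidden. By (C2), this path is unique, and step 3 traces it back to $i$. Thus $[M^d]_{pi}$ is a product of nonzero weights.

By (2) and (4), the jump at $p$ is nonzero, and a measured link passes the test in step 4 exactly when it equals $\epsilon$. If none passes, $\epsilon$ is the unique hidden link entering $i$.

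*The case $\kappa\ge2$.* The *stem* of a sensor $p$ is the longest path $v_\ell\to\dots\to v_0=p$ with distinct nodes, $\ell\le L$ and $v_1,\dots,v_\ell\notin\mathcal S$. Its links are hidden, so $v_0,\dots,v_{\ell-1}$ have in-degree one. Hence the stem is unique, and for $a\le\ell$ the only node $v$ with $\operatorname{dist}(v,p)=a$ is $v_a$.

If no failed link has its head on the stem, then $p$ has no jump of order at most $r(\ell+1)$. Otherwise, let $v_d$ be the head of a failed link with the least index. By (2) and (4), the first jump at $p$ has order $r(d+1)$, which reveals $v_d$. It also reveals $\mathcal F_{v_d}$. Indeed, either $v_d$ has in-degree one, or all links entering it are measured and exactly one set of them matches (2). The diagnoser returns the union of the sets revealed in this way.

It remains to show that every $\epsilon\in\mathcal F$ is revealed. Delete $\mathcal F\setminus\{\epsilon\}$, and take a shortest path from the head $i$ of $\epsilon$ to $\mathcal S$. By (C1) its length is at most $L$, so it is a final segment of a stem. Each node after $i$ has its only incoming link on this path, and that link has not failed. So $i$ is the head of a failed link with the least index on that stem.

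Both diagnosers are right outside a null set of states that does not depend on $\mathbf w$, so they meet the measurability requirement. ∎

### C. Theorem 1: Necessity

Call two distinct sets $\mathcal F,\mathcal F'$ *twins* if, for some $t_f$, there is a linear bijection of $\mathbb R^{Nn}\times\mathcal W$ of the form
$$\Psi(\xi,\mathbf w)=(\Pi\xi,\;R\mathbf w+Q\xi),\qquad \Pi\text{ invertible}, \tag{5}$$
such that $(\mathcal F,t_f,\xi,\mathbf w)$ and $(\mathcal F',t_f,\Psi(\xi,\mathbf w))$ always have the same record.

The second input depends on $\xi$, whereas Definition 1 fixes the input before the state. The next lemma bridges this difference.

**Lemma 2 (Twins).** *No diagnoser is correct on both members of a pair of twins.*

*Proof.* Since $\Psi$ and $\Pi$ are bijections, so is $R$. The spaces $\mathcal U'=Q(\mathbb R^{Nn})$ and $\mathcal U=R^{-1}\mathcal U'$ have the same finite dimension. Hence $\Psi$ restricts to an isomorphism from $\mathbb R^{Nn}\times\mathcal U$ onto $\mathbb R^{Nn}\times\mathcal U'$.

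Suppose a diagnoser is correct on both sets. By Fubini's theorem, it returns $\mathcal F$ almost everywhere on the first space and $\mathcal F'$ almost everywhere on the second. An isomorphism preserves null sets, so some record receives both answers, a contradiction. ∎

**Lemma 3 (Exchange of Hidden Links).** *Let $\mathcal X\neq\mathcal X'$ be sets of links entering a node $i$. If neither $\lambda_{\mathcal X}$ nor $\lambda_{\mathcal X'}$ vanishes outside $\mathcal S$, then the two sets are twins.*

*Proof.* The rows $\mathbf e_p^T$, $p\in\mathcal S$, remain linearly independent when either $\lambda_{\mathcal X}$ or $\lambda_{\mathcal X'}$ is added to them. So there is an invertible matrix $P$ with
$$\mathbf e_p^TP=\mathbf e_p^T\quad(p\in\mathcal S),\qquad\lambda_{\mathcal X'}P=\lambda_{\mathcal X}. \tag{6}$$

Fix any $t_f$, and let $\mathbf x,\mathbf u$ belong to the scenario $(\mathcal X,t_f,\xi,\mathbf w)$. Let $\bar{\mathbf x},\bar{\mathbf u}$ solve (1) with $M(t)\equiv M_{\mathcal X}$ on the whole interval, with the same input and $\bar{\mathbf x}(t_f)=\xi$. These functions are $C^{z-r}$ across $t_f$, and $\bar{\mathbf x}=\mathbf x$ for $t\geq t_f$. With $Z=P-I$, define
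$$\mathbf x'=\mathbf x+(Z\otimes I)\bar{\mathbf x},\qquad \mathbf u'=\mathbf u+(Z\otimes I)\bar{\mathbf u},$$
$$\mathbf w'=\mathbf w+(Z\otimes I)\bar{\mathbf u}-(MZ\otimes\Gamma C)\bar{\mathbf x}.$$
Then $\mathbf w'\in\mathcal W$ and $\dot{\mathbf x}'=(I\otimes A)\mathbf x'+(I\otimes B)\mathbf u'$. Substitution gives
$$\mathbf u'=(M\otimes\Gamma C)\mathbf x'+\mathbf w'-\mathbb 1_{t\ge t_f}(\mathbf e_i\lambda_{\mathcal X}\otimes\Gamma C)\mathbf x .$$
For $t\ge t_f$ we have $\mathbf x'=(P\otimes I)\mathbf x$, so (6) gives $(\lambda_{\mathcal X}\otimes\Gamma C)\mathbf x=(\lambda_{\mathcal X'}\otimes\Gamma C)\mathbf x'$. Hence $\mathbf x'$ is the trajectory of the scenario $(\mathcal X',t_f,(P\otimes I)\xi,\mathbf w')$. The rows of $Z$ indexed by $\mathcal S$ vanish, so the two records agree.

It remains to show that the linear map $\Psi(\xi,\mathbf w)=((P\otimes I)\xi,\mathbf w')$ is bijective. By (6),
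$$\mathbf w=\bar{\mathbf u}-(M_{\mathcal X}\otimes\Gamma C)\bar{\mathbf x},\qquad \mathbf w'=(P\otimes I)\bar{\mathbf u}-(M_{\mathcal X'}\otimes\Gamma C)(P\otimes I)\bar{\mathbf x}.$$
The pair $(\xi,\bar{\mathbf u})$ determines $\bar{\mathbf x}$, so $(\xi,\mathbf w)\mapsto(\xi,\bar{\mathbf u})$ is a bijection of $\mathbb R^{Nn}\times\mathcal W$. The map $\Psi$ is this bijection, followed by multiplication of both components by $P\otimes I$, followed by the inverse of the corresponding bijection for $\mathcal X'$. ∎

Each of these three maps, and its inverse, preserves real-analyticity of the input. Lemmas 2 and 3 therefore also hold with $\mathcal W$ replaced by the analytic inputs, which gives Remark 2.

*Necessity of (C2).* If two hidden links $\epsilon,\epsilon'$ share a head, then $\{\epsilon\}$ and $\{\epsilon'\}$ are twins by Lemma 3. If a hidden link $\epsilon$ and a measured link $\epsilon'$ share a head, then $\{\epsilon\}$ and $\{\epsilon,\epsilon'\}$ are twins. Lemma 2 excludes the first situation for $\kappa\ge1$ and the second for $\kappa\geq2$.

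*Necessity of (C1).* Suppose that $|\mathcal F|\le\kappa-1$ and that a head $i$ has no path of length at most $L$ to $\mathcal S$ in $\mathcal G-\mathcal F$. Links entering $i$ do not affect distances from $i$, so we may assume that $\mathcal F$ contains none of them. Choose a link $\epsilon$ entering $i$, and put $\mathcal F'=\mathcal F\cup\{\epsilon\}$. Let $\mathcal D$ be the set of nodes reachable from $i$ in at most $L$ steps in $\mathcal G-\mathcal F$. Then $\mathcal D\cap\mathcal S=\varnothing$.

Let $\mathbf x$ be the trajectory of $(\mathcal F,t_f,\xi,\mathbf w)$. Define $\mathbf x'$ to agree with $\mathbf x$ up to time $t_f$, and at all times outside $\mathcal D$. For $t\ge t_f$, let it solve the equations of the nodes of $\mathcal D$ with $\mathcal F'$ removed and with their inputs $\mathbf w_v$ unchanged. Put $\zeta=\mathbf x-\mathbf x'$ and
$$\mathbf w'_v=\mathbf w_v\quad(v\in\mathcal D),\qquad\mathbf w'_q=\mathbf w_q+\sum_{v\in\mathcal D}[M_{\mathcal F}]_{qv}\Gamma C\zeta_v\quad(q\notin\mathcal D).$$
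Each node outside $\mathcal D$ receives the same total input as before. So $\mathbf x'$ solves (1) for $(\mathcal F',t_f,\xi,\mathbf w')$, and the records agree.

We check that $\mathbf w'\in\mathcal W$. On $\mathcal D$, the function $\zeta$ satisfies the equation of Lemma 1 with $M'$ the $\mathcal D\times\mathcal D$ block of $M_{\mathcal F}$. Its only input is $\mathbf v_i=\mathbb 1_{t\ge t_f}(\lambda_\epsilon\otimes\Gamma C)\mathbf x'$. A node $v\in\mathcal D$ with a link of $\mathcal G-\mathcal F$ leaving $\mathcal D$ is at distance exactly $L$ from $i$. By Lemma 1, $C\zeta_v$ has no jump of order below $r(L+1)$. Since $r(L+1)>z-r$, it is $C^{z-r}$, as required.

The map $(\xi,\mathbf w)\mapsto(\xi,\mathbf w')$ is linear. By uniqueness of solutions, the same construction with $\mathcal F$ and $\mathcal F'$ interchanged inverts it. So $\mathcal F$ and $\mathcal F'$ are twins, and $\mathcal S$ is not $\kappa$-isolating. ∎

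### D. Theorem 2: No Better than Guessing

Let the links be $\epsilon_a=(j_a,i)$ for $1\le a\le h$. The permutation matrix that exchanges $j_1$ and $j_a$ satisfies (6) for $\mathcal X=\{\epsilon_1\}$ and $\mathcal X'=\{\epsilon_a\}$. Write the resulting map (5) as
$$\Psi_a(\xi,\mathbf w)=\big(\Pi_a\xi,\;R_a(\mathbf w+J_a\xi)\big),\qquad J_a=R_a^{-1}Q_a .$$
Here $\Pi_a$ is orthogonal and $\Psi_1$ is the identity. Let $\mathcal U$ be the sum of the ranges of the $J_a$. It is a finite-dimensional space of analytic inputs.

Draw $\xi$ standard Gaussian. Independently, draw $\mathbf w\in\mathcal U$ from the centered Gaussian with covariance $\tau^2I$ in a fixed basis. The $h$ scenarios $(\{\epsilon_a\},t_f,\Psi_a(\xi,\mathbf w))$ have the same record, so their success probabilities sum to at most one.

For fixed $\xi$, the total variation distance between $\mathbf w+J_a\xi$ and $\mathbf w$ tends to zero as $\tau\to\infty$. By dominated convergence, so does the distance between $(\xi,\mathbf w+J_a\xi)$ and $(\xi,\mathbf w)$. Hence, for large $\tau$, some $\epsilon_a$ is identified with probability at most $1/h+\eta$ when the state and input are $(\Pi_a\xi,R_a\mathbf w)$. These two are independent, and $\Pi_a\xi$ is standard Gaussian. By averaging, the bound holds for some fixed value of $R_a\mathbf w$, which is analytic. ∎

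### E. Corollaries 1 and 2

By Lemmas 2 and 3, a diagnoser is correct on at most one hidden link entering each node. Every measured link has its tail in $\mathcal S$. This gives the first bound of Corollary 1. Under (C2), the links with tails outside $\mathcal S$ have distinct heads, so $\delta(N-|\mathcal S|)\le N$. Under diffusive coupling, all links entering a node outside $\mathcal S$ are hidden, so there is at most one.

For Corollary 2, let $\mathcal S$ be $\kappa$-isolating and let $v\notin\mathcal S$. Condition (C2) gives the first and third requirements for $v$ to be free. If $v$ is a head, deleting all links leaving it must take at least $\kappa$ deletions by (C1), which gives the second.

Conversely, suppose that all nodes outside $\mathcal S$ are free. Then (C2) holds. Delete at most $\kappa-1$ links, and suppose that the set $\mathcal D$ of nodes still reachable from some head avoids $\mathcal S$. All nodes of $\mathcal D$ are free heads, so at least $\kappa|\mathcal D|-(\kappa-1)\geq1$ surviving links have their tails in $\mathcal D$. These links end at distinct nodes of $\mathcal D$. Thus $(\kappa-1)(|\mathcal D|-1)\le0$, so $|\mathcal D|=1$ and a surviving link is a self-loop. This contradiction proves (C1). ∎

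### F. Theorem 3: Factor Two

*Approximation.* The set $\mathcal S_1$ contains $\mathcal S_0$ and meets every conflict, so the output $\mathcal S$ is 1-isolating. Every $\mathcal S'\supseteq\mathcal S_0$ satisfies
$$c(\mathcal S')=c(\mathcal S_0)+c'(\mathcal S')+\sum_{\{j,j'\}}\mu_{jj'}\,|\mathcal S'\cap\{j,j'\}| ,$$
where the sum runs over the conflicts. Let $\mathcal S^*$ be optimal. Then $c'(\mathcal S)\le c'(\mathcal S^*\cup\mathcal S_1)=c'(\mathcal S^*)$. Each conflict contains at least one node of $\mathcal S^*$ and at most two of $\mathcal S$. Hence $c(\mathcal S)\le2c(\mathcal S^*)$. If all in-degrees are at most one, there are no conflicts and $c(\mathcal S)=c(\mathcal S^*)$.

*Implementation of step 4.* We may assume $L\le N$. Call a head *exposed* if it has no path of length at most $L$ to $\mathcal S_1$. Let $\mathcal G_1$ be the spanning subgraph formed by the links with tails outside $\mathcal S_1$. Its in-degrees are at most one, and it contains every path of length at most $L$ that starts at an exposed head.

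Label the nodes with $0,1,\dots,L,\infty$ according to the following rules:

- label $0$ at node $v$ costs $c'_v$, and other labels cost nothing;
- a node with label $a\in\{1,\dots,L\}$ has an out-neighbor in $\mathcal G_1$ with label $a-1$;
- no exposed head has label $\infty$.

The nodes labeled $0$, together with $\mathcal S_1$, satisfy (C1). Conversely, any set satisfying (C1) gives a valid labeling of the same $c'$-cost, by taking distances to it in $\mathcal G_1$ and replacing those above $L$ by $\infty$. So it suffices to find a cheapest labeling.

On an out-tree, let $T(v,a)$ be the least cost of the subtree of $v$ when $v$ has label $a$. Put $T(v)=\min_aT(v,a)$, and let $\Sigma_v$ be the sum of $T(v')$ over the children $v'$ of $v$. Then
$$T(v,0)=c'_v+\Sigma_v,\qquad T(v,a)=\Sigma_v+\min_{v'}\big(T(v',a-1)-T(v')\big)\quad(1\le a\le L),$$
where an empty minimum is infinite. Also $T(v,\infty)$ is infinite if $v$ is exposed and equals $\Sigma_v$ otherwise.

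A component of $\mathcal G_1$ that is not an out-tree contains exactly one cycle. Choose a link $(v,v')$ on it and try each label for $v'$. Redirect the link to a new leaf that carries this label, with no cost and no further constraint. The result is an out-tree rooted at $v'$, and the recursion applies.

*Hardness.* Let $H$ be an undirected graph without isolated vertices. Create a node for each vertex and each edge of $H$, and link each vertex to its incident edges. The edge nodes are heads with no outgoing links, so (C1) says that all of them are sensors. Given this, (C2) says that the remaining sensors form a vertex cover of $H$. Assign cost zero to the edge nodes and cost one to the vertex nodes. ∎

### G. Theorem 4: Minimum Number of Sensors

*Reduction to set packing.* Call the sinks and the nodes of $\mathcal S_0$ *forced*. Since $L\geq N-1$, a set $\mathcal S$ is 1-isolating exactly when:

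- it contains the forced nodes;
- the nodes outside it have pairwise disjoint out-neighborhoods;
- it meets each strong component that no link leaves.

Given the first two conditions, a component violating the third has at least two nodes and internal in-degrees at most one. It is therefore a directed cycle $\mathcal O$ with no forced node.

Some optimal solution has exactly one sensor on each such cycle. Indeed, suppose $\mathcal O$ has at least two sensors, and remove one of them, $v$. If the successor of $v$ has another in-neighbor without a sensor, that node is unique and lies on no such cycle, and we place a sensor there. This preserves feasibility and does not increase the size.

With one sensor on $\mathcal O$, at most one link may enter $\mathcal O$ from outside nodes without sensors. Any one such link can be accommodated by placing the sensor just before its head. We may therefore force every outside node that has two or more links into $\mathcal O$, and contract $\mathcal O$ to a forced sink. This preserves the optimum, and solutions lift without change of size.

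Let $N'$ be the number of nodes after all contractions. It remains to minimize $N'-|\mathcal T|$, where $\mathcal T$ is a set of unforced nodes whose out-neighborhoods are pairwise disjoint. These neighborhoods are nonempty subsets of a ground set of size $N'$.

If one of them is a singleton $\{a\}$, some optimal packing contains it, since it can replace the member containing $a$. Select it, delete $a$ and all sets containing $a$, and lower $N'$ by one. The objective keeps its form and its optimal value. Repeating this, we may assume that all sets have size at least two.

*The factor $5/4$.* Cygan [11] gives, for fixed $k\geq3$ and $\eta>0$, a polynomial-time $(k+1+\eta)/3$-approximation for packing sets of size at most $k$. For $k=2$, maximum matching is exact. For each $k\in\{2,3,4\}$, run the corresponding algorithm on the sets of size at most $k$. Keep the largest of the three packings, and let $\alpha$ be its size.

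Let an optimal packing have $\beta$ sets, of which $\beta_k$ have size at most $k$. Its sets $X$ are disjoint, so
$$5\beta-N'\le\sum_X(5-|X|)\le\beta_2+\beta_3+\beta_4\le\Big(1+\frac{4+\eta}3+\frac{5+\eta}3\Big)\alpha\le(4+\eta)\alpha .$$
Also $\alpha\le\beta\le N'-\beta$, because $2\beta\le N'$. Therefore
$$4(N'-\alpha)\le5(N'-\beta)+\eta\alpha\le(5+\eta)(N'-\beta).$$

*Hardness.* Apply the construction of Appendix F, now with unit costs, to a cubic graph $H$ with vertex cover number $\nu$. The optimum is $|E(H)|+\nu\le4\nu$. A $(1+\eta)$-approximation would thus give a vertex cover of size at most $(1+4\eta)\nu$. For sufficiently small $\eta$, finding one is NP-hard [12]. ∎
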